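\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title{A supermartingale proof of the phase transition\\
for spiking neurons on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the phase transition theorem of
Ferrari, Galves, Grigorescu and L\"ocherbach. Neurons sit on $\Z$, spike at
rate $1$ when their potential is positive, excite their two neighbors, and
lose all their potential when they spike or when a leak occurs. Leaks have
rate $\gamma$. If all potentials are initially positive, there is
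$\gamma_c\in[1/64,1]$ such that, almost surely, each neuron spikes finitely
often when $\gamma>\gamma_c$ and infinitely often when $\gamma<\gamma_c$.
Earlier proofs count contours or compare the system with oriented percolation.
We replace these arguments by one explicit supermartingale for the dual
process, a finite sum of products of rescaled Catalan numbers.
\end{abstract}

\section{Introduction}

This note concerns the infinite network of spiking neurons studied by
\citet{FGGL}. Its purpose is to derive their phase transition theorem from an
elementary computation.

Informally, every site of $\Z$ carries a neuron, which is \emph{active} if its
membrane potential is positive and \emph{quiescent} otherwise. An active
neuron spikes at rate $1$. It then becomes quiescent and makes both of its
neighbors active. It may also become quiescent through a leak, which happens
at rate $\gamma$. The model is a continuous time relative of the one in
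\citet{GL}. The phase transition says that, when all neurons start active, a
single value $\gamma_c\in\,]0,\infty[$ separates the leak rates for which a
neuron spikes forever from those for which it eventually stops.

The difficult point is that activity persists for small $\gamma>0$.
\citet{FGGL} obtain this from a contour argument for a dual process, modeled
on \citet{Griffeath}. \citet[Proposition 3.4]{Nascimento}, who studies a
variant of the model on trees and on $\Z$, uses the block construction of
\citet{BD} together with survival results for dependent oriented percolation.

We keep the dual process of \citet{FGGL}, which is a Markov chain on the
finite subsets of $\Z$, and write down a superharmonic function for it. Give a
finite set a weight which is a product over its maximal intervals, and let
$h(A)$ be the total weight of the sets obtained by filling some of the gaps of
$A$. Each of the three kinds of jump of the dual process has a simple effect
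on $h$, and adding the three effects shows that $h$ is superharmonic for
$\gamma\le1/64$. This is Lemma~\ref{lem:drift}. No contour, block construction
or survival theorem for another process is involved.

The closest precedent is the proof by \citet{HL} that the contact process
survives. The use of a superharmonic function, and of Catalan numbers to
control the splitting of an interval, comes from there. Their function is the
probability that a stationary renewal process avoids $A$, and its analysis
requires a monotonicity property of the renewal sequence. The sum over
fillings, which we have not seen elsewhere, can be checked term by term. The
other ingredients of our proof are standard: the graphical duality of
\citet{Harris}, a first moment bound, and a restart argument.

Section~\ref{sec:model} defines the model and states Theorem~\ref{theo:main}.
Section~\ref{sec:dual} introduces the dual process and proves that it survives
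for small $\gamma$. Section~\ref{sec:proof} deduces Theorem~\ref{theo:main}.
Section~\ref{sec:disc} is a complement, not used in the proof, which shows that
$\gamma_c$ is also the threshold for the existence of a nontrivial invariant
measure.

\section{The model and the main result}\label{sec:model}

Fix $\gamma\ge0$. Let $N_i$ and $N_i^\dag$, $i\in\Z$, be independent Poisson
processes on $]0,\infty[$, with rates $1$ and $\gamma$ respectively. We call
their atoms \emph{marks}. The potentials $X_i(t)\in\{0,1,2,\dots\}$ are right
continuous and change only in the following two ways.
\begin{itemize}
\item At a mark of $N_i^\dag$, neuron $i$ \emph{leaks}: $X_i$ is set to $0$.
\item At a mark $t$ of $N_i$ such that $X_i(t-)>0$, neuron $i$ \emph{spikes}:
$X_i$ is set to $0$, and each of $X_{i-1}$ and $X_{i+1}$ increases by $1$.
\end{itemize}
These rules determine the process. Indeed, for every $T$, the sites with no
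mark in $[0,T]$ almost surely cut $\Z$ into finite pieces which do not
interact before time $T$, and in each piece the marks can be treated in
chronological order.

Let $N_i^*$ be the point process of the spikes of neuron $i$. It has intensity
$1_{\{X_i(t-)>0\}}$, so this is the model of \citet{FGGL}, under their
Assumption~1, realized by thinning.

\begin{theo}\label{theo:main}
Suppose that $X_i(0)\ge1$ for all $i\in\Z$. There exists
$\gamma_c\in[1/64,1]$ such that, for every $i\in\Z$,
\begin{align*}
\P\big(N_i^*([0,\infty))<\infty\big)&=1\quad\text{if }\gamma>\gamma_c,\\
\P\big(N_i^*([0,\infty))=\infty\big)&=1\quad\text{if }\gamma<\gamma_c.
\end{align*}
\end{theo}

This contains Theorem~1 of \citet{FGGL}, which asserts that
$0<\gamma_c<\infty$, that the first probability is one and that the second is
positive. From now on we assume that $X_i(0)\ge1$ for all $i$.

\section{The activity process, its dual and a supermartingale}\label{sec:dual}

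Put $\eta_i(t)=1_{\{X_i(t)>0\}}$, so that $\eta(0)\equiv1$. The marks act on
$\eta$ as follows, leaving all other coordinates unchanged:
\begin{equation}\label{eq:maps}
N_i^\dag:\quad \eta_i\leftarrow0;
\qquad\qquad
N_i:\quad \eta_{i\pm1}\leftarrow\max(\eta_{i\pm1},\eta_i),
\ \text{ then }\ \eta_i\leftarrow0.
\end{equation}
Both maps are increasing, and the first can only lower a configuration. Hence
the system is \emph{monotone}: lowering the initial configuration, or adding
leak marks, can only lower $\eta(t)$ and suppress spikes. By translation
invariance, $\rho(t)=\P(\eta_i(t)=1)$ does not depend on $i$.

For a finite set $A\subset\Z$, let $\partial A$ be the set of sites outside
$A$ with a neighbor in $A$, and let $I(A)$ be the set of \emph{isolated} sites
of $A$, those with no neighbor in $A$. We write $A+i$ for $A\cup\{i\}$ and
$A-i$ for $A\setminus\{i\}$. The \emph{dual process} is the Markov chain on
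finite subsets of $\Z$ with generator
\begin{equation}\label{eq:gen}
\begin{split}
\tilde Lf(A)={}&\gamma\sum_{i\in A}[f(A-i)-f(A)]
+\sum_{i\in I(A)}[f(A-i)-f(A)]\\
&+\sum_{i\in\partial A}[f(A+i)-f(A)].
\end{split}
\end{equation}
It does not explode, since its jump rate is at most $(3+\gamma)|A|$ and each
jump changes $|A|$ by one. Let $\tau^A$ be the time at which the chain started
from $A$ reaches the absorbing state $\emptyset$.

\begin{lem}[Duality]\label{lem:dual}
For every finite $A$ and every $t\ge0$,
\[
\P\big(\eta_i(t)=1\text{ for some }i\in A\big)=\P(\tau^A>t).
\]
\end{lem}

\begin{proof}
By \eqref{eq:maps}, $A$ contains an active neuron just after a mark at $i$ if
and only if $A'$ contains one just before it. Here $A'=A+i$ if the mark
belongs to $N_i$ and $i$ has a neighbor in $A$, and $A'=A-i$ in all other
cases. Start from $A$ and apply these updates to the marks read backwards from
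time $t$ to time $0$. The reversed marks are again Poisson, so this runs the
chain \eqref{eq:gen} for a time $t$. As $\eta(0)\equiv1$, the final set
contains an active neuron exactly when it is nonempty.
\end{proof}

The heart of the matter is the following estimate.

\begin{theo}\label{theo:dual}
If $\gamma\le1/64$, then $\P(\tau^{\{0,1\}}<\infty)\le1/4$.
\end{theo}

To prove it we construct a superharmonic function. The Catalan numbers
$c_n=\frac1{n+1}\binom{2n}{n}$ satisfy $c_{n+1}\le4c_n$ for $n\ge0$ and
$\sum_{k=1}^nc_{k-1}c_{n-k}=c_n$ for $n\ge1$. Set $a_0=1$ and
$a_n=8^{1-n}c_n$ for $n\ge1$. Then $a_1=1$ and $a_2=1/4$. Since also
$a_0\le8c_0$, we have
\begin{equation}\label{eq:a}
a_{n+1}\le\tfrac12a_n
\qquad\text{and}\qquad
\sum_{k=1}^na_{k-1}a_{n-k}\le64\,a_n
\qquad(n\ge1).
\end{equation}

\begin{defin}
The \emph{blocks} of a finite set $B\subset\Z$ are its maximal intervals. Let
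$b(B)$ be their number and let $w(B)=\prod_Ja_{|J|}$, the product being over
the blocks $J$ of $B$. The \emph{gaps} of a finite set $A$ are the finite
maximal intervals of $\Z\setminus A$. A \emph{filling} of $A$ is the union of
$A$ with some of its gaps, possibly none. Writing $\F(A)$ for the set of
fillings of $A$, we define
\[
h(A)=\sum_{B\in\F(A)}w(B).
\]
\end{defin}

For example, $h(\emptyset)=1$, $h(\{0,1\})=a_2$ and $h(\{0,2\})=a_1^2+a_3$.
Note that a finite set $B\supset A$ is a filling of $A$ if and only if any two
adjacent sites outside $A$ are both in $B$ or both outside $B$.

\begin{lem}\label{lem:drift}
For every finite $A$,
\[
\tilde Lh(A)\le(64\gamma-1)\sum_{B\in\F(A)}b(B)\,w(B).
\]
\end{lem}

\begin{proof}
We bound the three sums in \eqref{eq:gen} in turn. Sums over $B$ run over
$\F(A)$.

\emph{Leaks.} Let $i\in A$. If $B'$ is a filling of $A-i$, then $B=B'+i$ is a
filling of $A$, and $B'$ equals $B$ or $B-i$. Therefore
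\[
h(A-i)-h(A)\le\sum_Bw(B-i).
\]
Deleting the $k$th site of a block of length $n$ replaces the factor $a_n$ of
$w(B)$ by $a_{k-1}a_{n-k}$. By \eqref{eq:a}, the sum of $w(B-i)$ over the
sites $i$ of one block is thus at most $64\,w(B)$. Since $A\subset B$,
\begin{equation}\label{eq:leak}
\sum_{i\in A}[h(A-i)-h(A)]\le64\sum_Bb(B)\,w(B).
\end{equation}

\emph{Isolated sites.} Let $i\in I(A)$. A filling $B'$ of $A-i$ contains all
or none of the sites $i-1,i,i+1$. So the map $B'\mapsto B'+i$ from $\F(A-i)$
to $\F(A)$ is injective, and it either leaves $B'$ unchanged or adds a block
of length one. As $a_1=1$, it preserves $w$. Hence
\begin{equation}\label{eq:iso}
h(A-i)-h(A)\le0.
\end{equation}

\emph{Growth.} Let $i\in\partial A$, and let $d(i)\in\{1,2\}$ be the number of
its neighbors in $A$. We claim that
\begin{equation}\label{eq:claim}
h(A+i)-h(A)\le-\frac{d(i)}2\sum_{B\not\ni i}w(B).
\end{equation}
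If $d(i)=2$, then $\{i\}$ is a gap of $A$. The fillings of $A+i$ are the
fillings of $A$ which contain $i$, and \eqref{eq:claim} is an equality. If
$d(i)=1$, adding $i$ to $A$ shortens one interval of $\Z\setminus A$ without
destroying it, so $B\mapsto B+i$ is a bijection from $\F(A)$ to $\F(A+i)$.
When $i\in B$, it changes nothing. When $i\notin B$, it lengthens one block by
one site and merges no blocks, so $w(B+i)\le\frac12w(B)$ by \eqref{eq:a}. This
proves the claim.

Now fix a filling $B$. Both ends of each of its blocks lie in $A$, a block of
length one counting as two ends. The sum of $d(i)$ over
$i\in\partial A\setminus B$ counts these ends, so it equals $2b(B)$. Summing
\eqref{eq:claim} over $i$ gives
\begin{equation}\label{eq:growth}
\sum_{i\in\partial A}[h(A+i)-h(A)]\le-\sum_Bb(B)\,w(B).
\end{equation}
Insert \eqref{eq:leak}, \eqref{eq:iso} and \eqref{eq:growth} into
\eqref{eq:gen} to conclude.
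\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:dual}]
For $\gamma\le1/64$, Lemma~\ref{lem:drift} gives $\tilde Lh\le0$. Thus $h$,
evaluated along the jump chain of the dual process, is a nonnegative
supermartingale. It equals $1$ after absorption, so
\begin{equation}\label{eq:super}
\P(\tau^A<\infty)\le h(A).
\end{equation}
Take $A=\{0,1\}$, for which $h(A)=1/4$.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{sec:proof}

By translation invariance it is enough to consider $S=N_0^*([0,\infty))$.
Active neurons spike at rate $1$, so $\E N_i^*([0,t])=\int_0^t\rho(s)\,ds$ for
all $i$. Put
\[
m(\gamma)=\E S=\int_0^\infty\rho(s)\,ds,
\qquad
\gamma_c=\sup\{\gamma\ge0:m(\gamma)=\infty\}.
\]
By monotonicity, $m$ is nonincreasing.

If $\gamma\le1/64$, Lemma~\ref{lem:dual} and Theorem~\ref{theo:dual} give
$2\rho(t)\ge\P(\tau^{\{0,1\}}>t)\ge3/4$ for all $t$. Hence $m(\gamma)=\infty$,
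and $\gamma_c\ge1/64$.

Next, neuron $0$ passes from active to quiescent at rate $1+\gamma$, and
between two such passages one of its neighbors must spike. Taking expectations
of the number of passages up to time $t$, we get
\[
(1+\gamma)\int_0^t\rho(s)\,ds\le1+2\int_0^t\rho(s)\,ds.
\]
Hence $m(\gamma)\le1/(\gamma-1)$ for $\gamma>1$, and $\gamma_c\le1$.

If $\gamma>\gamma_c$, then $\E S<\infty$, so $S<\infty$ almost surely.

Finally, let $\gamma<\gamma_c$, so that $\E S=\infty$. At the $n$th spike of
neuron $0$, the configuration lies below the all-active one. The strong Markov
property of the marks and monotonicity therefore give
\[
\P(S\ge n+k)\le\P(S\ge n)\,\P(S\ge k)\qquad(n,k\ge1).
\]
If $\P(S\ge k)<1$ for some $k$, then $S$ has a geometrically decaying tail,
contradicting $\E S=\infty$. Thus $S=\infty$ almost surely. \qed

\section{Discussion of the critical value}\label{sec:disc}

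We defined $\gamma_c$ through the mean number of spikes, whereas \citet{FGGL}
define it through the survival of the dual process. The two definitions agree.
The argument below adapts the proof of sharpness given by \citet{Swart} for
contact processes; see \citet{CS} for general additive systems.

\begin{prop}\label{prop:sharp}
If $\gamma>\gamma_c$, then $\E\tau^{\{0\}}<\infty$. If $\gamma<\gamma_c$, then
\[
\P(\tau^{\{0\}}=\infty)\ge\frac{\gamma_c-\gamma}{1+\gamma_c}.
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:dual} gives $\E\tau^{\{0\}}=m(\gamma)$, which proves the first
assertion. For the second, fix $\gamma<\beta<\gamma_c$ and indicate the leak
rate by a subscript. Set
\[
g_T(A)=\int_0^T\P_\beta(\tau^A>t)\,dt\Big/\int_0^T\rho_\beta(t)\,dt.
\]
By Lemma~\ref{lem:dual}, $g_T(\emptyset)=0$, $g_T(\{0\})=1$ and
$0\le g_T(A+i)-g_T(A)\le1$. The backward equation gives
$|\tilde L_\beta g_T|\le1/\int_0^T\rho_\beta(t)\,dt$, which tends to $0$ as
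$T\to\infty$ because $m(\beta)=\infty$. Along a subsequence, $g_T$ therefore
converges pointwise to a function $g$ with the same three properties and with
$\tilde L_\beta g=0$.

Fix $A$. Let $U$ be the sum of $g(A+i)-g(A)$ over $i\in\partial A$, and let
$D$ and $D_0$ be the sums of $g(A)-g(A-i)$ over $i\in A$ and over $i\in I(A)$.
Then $U=\beta D+D_0$ and $D_0\le D$. With $q=(1+\gamma)/(1+\beta)<1$, it
follows that $\gamma D+D_0\le qU$. By convexity,
$q^{\pm x}-1\le(q^{\pm1}-1)x$ for $x\in[0,1]$. So $f=q^g$ satisfies
\[
\tilde L_\gamma f(A)\le
f(A)\big[(q-1)U+(q^{-1}-1)(\gamma D+D_0)\big]\le0.
\]
As in \eqref{eq:super}, $\P_\gamma(\tau^{\{0\}}<\infty)\le f(\{0\})=q$. Now
let $\beta\uparrow\gamma_c$.
\end{proof}

By Lemma~\ref{lem:dual} and inclusion--exclusion, the law of $\eta(t)$
converges as $t\to\infty$. The limit has density $\P(\tau^{\{0\}}=\infty)$. It
is invariant by the Feller property, and it dominates every invariant measure
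by monotonicity. Proposition~\ref{prop:sharp} thus shows that the point mass
at the all-quiescent configuration is the only invariant measure of $\eta$
when $\gamma>\gamma_c$, and that there is another one when $\gamma<\gamma_c$.

\end{document}
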